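# Tracking Local Minima past Degenerate Saddles: The Sharp Noise Exponent for Analytic On-line Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ordinary differential equation (ODE) used to track time-varying non-convex constrained problems can stall at a degenerate saddle, however small its momentum parameter $\alpha$. We determine how much noise removes this defect. Consider a real-analytic problem with compact feasible sets and linearly independent constraints, and let $k\ge1$ bound the nullity of the Hessian at its critical points. Add isotropic noise at temperature $\alpha^\beta$, and let $\alpha\to0$. If $0<\beta<2/(k+1)$, then from any initial point, with probability tending to one, the solution follows branches of true local minimizers away from finitely many times. If $\beta>2/(k+1)$, this fails for a polynomial problem. As a consequence, cooling at rate $\tau^{-\beta}$ with $0<\beta<2/(k+1)$ almost surely avoids every saddle of a time-invariant problem of this class.

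## 1 Introduction

Low-rank models and deep networks are often fitted to data that change over time. Their symmetries produce degenerate critical points, which persist as the data move. An on-line method should follow local minima in spite of these points, and should find a new local minimum when the current one disappears.

We consider, for $t\in[0,T]$,

$$\inf_{x\in\mathbb R^n} f(x,t)\quad\text{s.t.}\quad h(x,t)=0,\quad g(x,t)\le0,\tag{1}$$

where

- $f,g,h$ are real-analytic,
- the feasible pairs $(x,t)$ form a non-empty compact set,
- the gradients of the active constraints are linearly independent (LICQ).

Massicot and Mareček [1] asked when local solutions of such problems can be tracked. They showed that an ODE with a small momentum parameter $\alpha$ follows a pocket of local minima, provided that it starts in a contracting basin and meets no bifurcation. Their numerical example shows what can happen otherwise: the ODE stays at an inflection point.

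We answer the question for the same ODE with noise at a temperature $\theta\to0$. We need no basin, no genericity and no perturbation of the problem. If the Hessian has nullity at most $k\ge1$ at the non-strict saddles, then local minima are tracked, away from finitely many times, whenever

$$\alpha\log(1/\theta)\ll\theta^{(k+1)/2}\qquad\text{and}\qquad\theta\log(1/\alpha)\ll1 .$$

One may always take for $k$ the dimension of the feasible set. For every $k$, the exponent $(k+1)/2$ cannot be lowered. The results concern continuous time, and their constants depend on the problem.

## 2 Related Work

The ODE goes back to Fattahi et al. [2]. Its limit $\alpha\to0$ is also studied as a vanishing-viscosity limit, under transversality [3], for isolated critical points [4], and recently for more general critical sets [5]; see also [6]. These works construct evolutions of *critical points*. Without transversality, the limit can remain at unstable ones [7]. Recent regret bounds for time-varying non-convex problems likewise measure stationarity [8]. The effect of noise on slow passage through the standard bifurcations is described in [9].

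For a fixed objective, noise avoids strict saddles [10, 11]. Third-order stationary points can be found efficiently [12], whereas finding a true local minimizer is NP-hard [13]. Recent papers study noisy passage from degenerate saddles to Polyak–Łojasiewicz basins [14] and annealing in singular landscapes [15].

The closest work concerns weighted Poincaré inequalities for a fixed potential. Holley, Kusuoka and Stroock [16] bound the spectral gap by integrating along tubes, with a polynomial prefactor whose degree grows with the dimension. Maire [17] integrates along gradient lines of an analytic potential to prove hypoellipticity of systems of vector fields. Journé and Trépreau [18] show that the corresponding $L^2$ estimates can lose a power of the parameter. The polynomial in our lower bound is of their type, and our addition to it is pathwise trapping from an open set of initial points.

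To our knowledge, the matching upper bound in terms of the nullity is new, as is the tracking theorem. We also borrow the talweg argument of [19], Lipschitz stratifications [20] in the spirit of bi-Lipschitz contact equivalence [21], and the varying-exponent method of [22, 23].

## 3 Our Approach

Suppose first that there are only equalities. Let $J$ be the Jacobian of $h$ in $x$, and put $J^\dagger=J^\top(JJ^\top)^{-1}$ and $P=I-J^\dagger J$. We study the Stratonovich equation

$$dX_t=-\frac1\alpha P\nabla_xf\,dt-J^\dagger\partial_th\,dt+\sqrt{\frac{2\theta}{\alpha}}\;P\circ dW_t,\tag{SDE}$$

where $W$ is a standard Brownian motion in $\mathbb R^n$. For $\theta=0$, this is the ODE of [1, 2].

A saddle has no energy barrier, but it can have an entropic one. Its $k$ flat directions may form a reservoir whose only exit is a channel of width $\sqrt\theta$. Diffusing along the channel takes time $\alpha/\theta$, and its narrowness costs a further factor $\theta^{-(k-1)/2}$. We show that, at the level of exponents, no analytic saddle is worse.

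Near the threshold, $f$ changes by much more than $\theta$ during an escape. The weight $e^{-f/\theta}$ then changes by exponentially large factors, so the problem cannot be frozen. We instead construct a Lipschitz velocity field that carries the critical levels. The remaining error is absorbed by a strengthened Poincaré inequality.

## 4 Structural Results

### 4.1 Assumptions

Write $f_t=f(\cdot,t)$ and $\mathcal M(t)=\{x:h(x,t)=0\}$.

**Assumption 1 (Analyticity).** The maps $f$ and $h$ are real-analytic near $\mathbb R^n\times[0,T]$, and $h$ has $n-d$ components, with $d\ge1$.

**Assumption 2 (Compactness and LICQ).** The set $\{(x,t):t\in[0,T],\,x\in\mathcal M(t)\}$ is non-empty and compact, and $J$ has full row rank on it.

### 4.2 First Definitions

Critical points and Hessians are those of the restriction of $f_t$ to $\mathcal M(t)$.

**Definition 3 (Pocket, saddle, nullity).** A *pocket* is a connected component of a sublevel set $\{x\in\mathcal M(t):f_t(x)\le a\}$ on which $f_t\equiv a$. A *saddle* is a critical point that lies in no pocket. It is *non-strict* if its Hessian is positive semidefinite. For $1\le k\le d$, the problem has *nullity at most $k$* if, for all but finitely many $t$, the Hessian at every non-strict saddle has a kernel of dimension at most $k$.

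By analyticity, sublevel sets have finitely many components. Hence $f_t>a$ at all points near a pocket and outside it. In particular, every point of a pocket is a local minimizer. A *branch* is a family of pockets $K(t)$ that is continuous for the Hausdorff distance.

The next definition adapts that of [1].

**Definition 4 ($\epsilon$-tracking within $\nu$-time).** The path $X$ *$\epsilon$-tracks within $\nu$-time on $[s,t]$* if some branch $K$ satisfies $\operatorname{dist}(X_r,K(r))\le\epsilon$ for all $r\in[s+\nu,t]$.

The flow of $\dot x=-J^\dagger\partial_th$ identifies $\mathcal M(t)$ analytically with $M=\mathcal M(0)$, and changes distances by bounded factors. We may therefore work on the fixed compact manifold $M$, with a metric that is analytic in $(x,t)$. The sum of the squares of the fields $Pe_i$ is the Laplace–Beltrami operator [24, Section 3.1]. Thus (SDE) becomes the diffusion with generator $\alpha^{-1}\mathcal L_t$, where

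$$\mathcal L_t=\theta\Delta-\langle\nabla f_t,\nabla\,\cdot\,\rangle .$$

Gradients, divergences and volumes refer to the metric at time $t$. Positive constants $C,c$ may change from line to line. They never depend on $\alpha$, $\theta$ or the initial point.

### 4.3 The Lyapunov Argument

Away from critical values, the process descends quickly and rarely climbs.

**Lemma 5.** *Let $F$ be smooth on $M$, let $O\subset M$ be open, let $I$ be a compact interval, and let $b_1<b_2$. Suppose that $\langle\nabla F,\nabla f_t\rangle>0$ on $\bar O\cap\{b_1\le F\le b_2\}$ for $t\in I$. For small $\theta$, on any subinterval of $I$ of length $\tau$:*

1. *starting from $F\le b_1$, the process reaches $F=b_2$ before leaving $O$ with probability at most $C(1+\tau/\alpha)e^{-c/\theta}$;*
2. *it stays in $O\cap\{b_1\le F\le b_2\}$ throughout with probability at most $Ce^{-c\tau/\alpha}$.*

*Proof.* For $H=e^{\lambda(F-b_2)}$,

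$$\mathcal L_tH=\lambda H\big(\theta\Delta F+\theta\lambda|\nabla F|^2-\langle\nabla F,\nabla f_t\rangle\big).$$

On the band, this is at most $-c\lambda H$ when $0<\lambda\le c_0/\theta$, for a small constant $c_0$. Itô's formula with $\lambda=1$ gives the second claim. With $\lambda=c_0/\theta$, both $H$ and $\mathcal L_tH$ are at most $Ce^{-c/\theta}$ on $\{F\le b_1\}$. Optional stopping gives the first claim. ∎

### 4.4 Moving Pockets and Escape from Saddles

Call a path *$C$-sparse* if its length inside every ball of radius $r$, counted with multiplicity, is at most $Cr$. A *gradient line* of $f_t$ is a solution of $\gamma'=-\nabla f_t(\gamma)$, with $t$ fixed.

**Proposition 6.** *All but finitely many $t_0\in(0,T)$ are interior to a compact interval $I_0$ on which the following hold.*

1. *The critical values of $f_t$ are analytic functions $c_1(t)<\dots<c_m(t)$.*
2. *For each $j$, with $\phi=f-c_j$, there is a vector field $V$ on $M$, Lipschitz in $(x,t)$, such that*
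$$|\partial_t\phi+\langle V,\nabla\phi\rangle|\le C|\phi|.\tag{2}$$
3. *Every gradient line of $f_t$ is $C$-sparse. Any two points in one component of the critical set of $f_t$ are joined within it by a $C$-sparse path.*

The proof is in Appendix A. Let $\mathcal T$ be the finite set consisting of $0$, $T$, and the times at which this proposition or the nullity bound fails.

By (2) and Grönwall's lemma, the flow of $V$ preserves the sign of $\phi$. It therefore maps the pockets of level $c_j(t_0)$ onto those of level $c_j(t)$. On an interval disjoint from $\mathcal T$, the pockets thus form finitely many disjoint branches.

Fix $t_0\notin\mathcal T$ and $\epsilon>0$. Put $F=f_{t_0}$ and $a_j=c_j(t_0)$. Choose $\delta>0$ so small that $a_{j+1}-a_j\ge10\delta$, and that each component of $\{F<a_j+2\delta\}$ contains exactly one component of $\{F\le a_j\}$ and lies within $\epsilon/2$ of it. This is possible by compactness, since the minimum of $F$ on each such open component is a critical value.

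Let $G_j$ be the union of those components of $\{F<a_j+2\delta\}$ that contain a point with $F<a_j$. Each of the others surrounds one pocket. Define

$$\Omega_j=G_j\cap\{|F-a_j|<\delta\},$$

an open set with smooth boundary. Shrink $I_0$ so that, for $t\in I_0$:

- $|f_t-F|\le\delta/10$ and $|c_j(t)-a_j|\le\delta/10$;
- each pocket of level $c_j(t)$ stays in its component of $\{F<a_j+2\delta\}$, and within Hausdorff distance $\epsilon/2$ of its position at $t_0$;
- $\langle\nabla F,\nabla f_t\rangle>0$ wherever $\min_j|F-a_j|\ge\delta/2$.

For a fixed $j$, write $\phi=f-c_j$, $\Omega=\Omega_j$, and

$$d\pi_t=e^{-\phi_t/\theta}\,d\mathrm{vol},\qquad\mathcal E_t(u)=\int|\nabla u|^2d\pi_t,\qquad\Lambda=\theta^{-(k-1)/2},\qquad R=\frac{\theta^{(k+1)/2}}{\alpha}.$$

**Proposition 7 (Poincaré inequality).** *After shrinking $I_0$, for small $\theta$, all $t\in I_0$ and all $u\in H^1_0(\Omega)$,*

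$$\int\Big(1+\frac{|\phi_t|}{\theta}\Big)u^2\,d\pi_t\le C\Lambda\,\mathcal E_t(u).\tag{3}$$

The term $|\phi_t|/\theta$ is what absorbs the right-hand side of (2).

**Proposition 8 (Escape).** *For small $\theta$, all $\alpha>0$, all $[s,s+\tau]\subset I_0$ and every starting point $X_s$,*

$$\mathbb P\big(X_r\in\Omega\text{ for all }r\in[s,s+\tau]\big)\le\theta^{-C}e^{-cR\tau}.$$

These are proved in Appendices B and C.

### 4.5 The Main Result

**Theorem 9 (Tracking with equalities).** *Let Assumptions 1 and 2 hold, with nullity at most $k$. For every compact interval $I\subset[0,T]\setminus\mathcal T$ and every $\epsilon>0$, there are $C,c>0$ with the following property. For all $\alpha>0$, $0<\theta\le c$, $[s,t]\subset I$, $0<\nu\le t-s$ and $X_s\in\mathcal M(s)$, the solution of (SDE) $\epsilon$-tracks within $\nu$-time on $[s,t]$, except with probability at most*

$$\theta^{-C}\exp\Big(-c\,\nu\,\frac{\theta^{(k+1)/2}}{\alpha}\Big)+C\Big(1+\frac{t-s}{\alpha}\Big)e^{-c/\theta}.\tag{4}$$

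The proof is in Appendix D. The first term accounts for lingering at saddles, and the second for climbing barriers.

**Corollary 10.** *Under the same assumptions, let $\theta\to0$ with $\alpha\log(1/\theta)=o(\theta^{(k+1)/2})$. The following limits hold in probability, uniformly in $X_0$.*

1. *For each $t\notin\mathcal T$, the distance from $X_t$ to the pockets of $f_t$ tends to zero.*
2. *If also $\theta\log(1/\alpha)\to0$, then for every compact interval $I\subset[0,T]\setminus\mathcal T$,*
$$\min_{K\text{ branch}}\ \sup_{t\in I}\ \operatorname{dist}(X_t,K(t))\to0 .$$

*Both apply to $\theta=\alpha^\beta$ with $0<\beta<2/(k+1)$.*

*Proof.* For the first claim, apply (4) on $[t-\nu,t]$ with $\nu=A\log(1/\theta)/R\to0$ and $A$ a large constant. For the second, enlarge $I$ to the left by a small fixed $\nu$. ∎

**Theorem 11 (Tracking with inequalities).** *Let (1) satisfy the three conditions of the Introduction, with fewer than $n$ equalities. Replace each inequality by $g_i(x,t)+z_i^2=0$. Theorem 9 and Corollary 10 apply to the lifted problem, with $k$ any bound on its nullity, for instance $k=d$. Its pockets project to sets of local minimizers of (1).*

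*Proof.* The lifted feasible set is compact. A row of its Jacobian with $z_i\ne0$ is the only row with a non-zero entry in column $z_i$, and the other rows are independent by LICQ. So Assumptions 1 and 2 hold, with the same $d$. Near a lifted point, the map $x\mapsto(x,\pm\sqrt{-g(x,t)})$, with suitable signs, is a continuous lift of the feasible set. Hence local minimizers project to local minimizers. ∎

The exponent is optimal, even for a time-invariant problem with an isolated saddle.

**Theorem 12 (Sharpness).** *Let $1\le k\le d$ and $\beta>2/(k+1)$. On the torus $(S^1)^d\subset\mathbb R^{2d}$ there are a time-invariant polynomial $f$ of nullity at most $k$, an isolated critical point $x^*$ that is not a local minimizer, and a non-empty open set $U$, such that the following holds. If $X_0\in U$, $\alpha\to0$ and $0<\theta\le\alpha^\beta$, then for every $\nu\in(0,T]$,*

$$\sup_{t\in[\nu,T]}|X_t-x^*|\to0\quad\text{in probability}.$$

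The proof is in Appendix E.

## 5 Algorithms

Lowering the temperature amounts to steepening the objective. The tracking theorem therefore gives a cooling schedule for time-invariant problems:

$$dY_\tau=-P\nabla f(Y_\tau)\,d\tau+\sqrt{2\tau^{-\beta}}\;P\circ dW_\tau,\qquad\tau\ge1.\tag{5}$$

**Theorem 13 (Polynomial cooling).** *Let a time-invariant problem satisfy Assumptions 1 and 2, with nullity at most $k$. If $0<\beta<2/(k+1)$, then almost surely $\operatorname{dist}(Y_\tau,K)\to0$ for some pocket $K$.*

*If $k\ge2$ and $2/(k+1)<\beta<1$, then for the problem of Theorem 12, $Y_\tau\to x^*$ with positive probability.*

*Proof.* Put $\mu=\beta/(1-\beta)$. On the $i$-th block, change time by $\tau^{1-\beta}=2^it$, with $t\in[1,4]$. This turns (5) into (SDE) for the objective $t^\mu f(x)$, with

$$\theta_i=2^{-i\mu},\qquad\alpha_i=(1-\beta)2^{-i}\theta_i,\qquad R_i=\frac{2^{i(1-\mu(k-1)/2)}}{1-\beta}.\tag{6}$$

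For this objective the critical set is fixed, and Proposition 6 holds at every $t_0>0$ with $V=0$. So $[1,4]$ contains no exceptional time.

When $\beta<2/(k+1)$, the sequence $R_i$ grows geometrically, and the bounds (4) with $\nu=1$ are summable. By the Borel–Cantelli lemma, for every $\epsilon$ and all large $i$, the path stays within $\epsilon$ of one pocket while $\tau^{1-\beta}\in[2^{i+1},2^{i+2}]$. These intervals share endpoints, so the pocket is eventually constant.

The second claim is proved in Appendix E. ∎

## 6 Conclusions

For compact analytic problems satisfying LICQ, vanishing noise turns the tracking of critical points into the tracking of local minima. The worst-case noise exponent depends only on the nullity of the non-strict saddles.

We have not settled the borderline $\beta=2/(k+1)$. Nor have we treated discrete schemes whose step is comparable to the temperature, as in stochastic gradient descent.

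## A Proof of Proposition 6

*Definable* means globally subanalytic. The compact set $M\times[0,T]$, the metric and $f$ are definable. We use cell decomposition, definable choice, triangulation and Hardt's triviality theorem [25].

We also use the following result of Parusiński [20, Section 1], which extends a theorem of Mostowski.

> A compact subanalytic set $Z$ has a finite subanalytic stratification, compatible with any finite family of compact subanalytic subsets, whose skeleta $Z^i$ have this property. If $Z^{i-1}\subset A\subset Z^i$ and $A$ is compact, then every Lipschitz vector field on $A$ tangent to the strata extends to such a field on $Z$.

*Part 1: Critical values.* The set of pairs $(t,a)$, with $a$ a critical value of $f_t$, is definable. Its fibres are finite by Sard's theorem. Outside finitely many times, it is a union of disjoint analytic graphs. Each $c_j$ extends continuously to the closure $\bar I$ of its interval of definition.

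*Part 2: The velocity field.* In $\mathbb R^{n+2}$, let $\Gamma$ be the graph of $\phi$ over $M\times\bar I$, and let $\Gamma_0=M\times\bar I\times\{0\}$. Stratify $Z=\Gamma\cup\Gamma_0$ as above, compatibly with both sets. Discard the finitely many critical values of the coordinate $t$ on the strata.

Let $z\in Z$ lie over a remaining time $t_0$, in a stratum of dimension $i$. Choose a vector tangent to this stratum at $z$, with $t$-component $1$. Together with the zero field on $Z^{i-1}$, it defines a Lipschitz field on $Z^{i-1}\cup\{z\}$. Extend this field to $Z$ and, near $z$, divide it by its $t$-component.

A partition of unity now gives a Lipschitz field $(\tilde V,1,\zeta)$, tangent to the strata, over a neighbourhood $I_0$ of $t_0$. Put $V(x,t)=\tilde V(x,t,\phi(x,t))$. Tangency to $\Gamma$ and $\Gamma_0$ shows that $V$ is tangent to $M$ and that

$$\zeta(x,t,\phi(x,t))=\partial_t\phi+\langle V,\nabla\phi\rangle,\qquad\zeta(x,t,0)=0.$$

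Since $\zeta$ is Lipschitz, (2) follows.

*Part 3: Sparse paths.* In a definable family of curves, each curve splits into a bounded number of points and $C^1$ pieces with monotone coordinates. Its length in a ball of radius $r$ is therefore at most $Cr$.

Given $t$ and a closed Euclidean ball $B$ of radius $r$, choose a minimizer $\sigma(a)$ of $|\nabla f_t|$ on $M\cap B\cap\{f_t=a\}$ whenever this set is non-empty. Make the choice definable in $(a,t,B)$. From $f_t(\sigma(a))=a$ we get $|\nabla f_t(\sigma)|\,|\sigma'|\ge1$ almost everywhere. Parametrizing a non-constant gradient line $\gamma$ by its value, its length in $B$ is

$$\int_{\{a:\gamma(a)\in B\}}\frac{da}{|\nabla f_t(\gamma(a))|}\le\int|\sigma'(a)|\,da\le Cr.$$

Finally, outside finitely many times, Hardt's theorem and triangulation identify the critical sets with one finite simplicial complex, definably in $t$. Two points of a component are joined by a bounded number of segments, each lying in a simplex. The images of these segments form a definable family of curves. ∎

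## B Proof of Proposition 7

By density, take $u\in C_c^\infty(\Omega)$, extended by zero. We omit $t$ from the notation. Put $r=\sqrt\theta$ and $\psi=(16+\phi^2/\theta^2)^{1/2}$.

*Part 1: Reduction to a small set.* The critical points of $F$ in $\bar\Omega$ are saddles, and the non-strict ones form a compact set. Near each non-strict one, choose coordinates $(x',x'')\in\mathbb R^{d-k}\times\mathbb R^k$ in which $\partial^2_{x'}F$ is invertible. On a small neighbourhood, the map

$$x\mapsto(\partial_{x'}\phi_t(x),x'')\tag{7}$$

is bi-Lipschitz, uniformly for $t$ near $t_0$. Let $\mathcal N$ be a finite union of such open neighbourhoods covering the non-strict saddles.

At each critical point of $F$ in $\bar\Omega\setminus\mathcal N$, the Hessian has a negative eigenvalue. By a partition of unity, there is a smooth positive definite contravariant tensor $A$ with $\operatorname{tr}(A\operatorname{Hess}F)\le-2$ at all these points. The field $\xi=A\,d\phi$ satisfies

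$$\langle\xi,\nabla\phi\rangle\ge c|\nabla\phi|^2,\qquad|\xi|^2\le C\langle\xi,\nabla\phi\rangle.$$

After shrinking $I_0$, it also satisfies $\operatorname{div}\xi\le-1$ at all points of $\bar\Omega\setminus\mathcal N$ where $|\nabla\phi|$ is below a fixed small constant.

As a function of $\phi$, the weight obeys $|\psi'|\le\psi/(4\theta)$ and $\theta\psi\le C$. The divergence theorem for $\psi u^2e^{-\phi/\theta}\xi$ and Young's inequality give

$$\begin{aligned}\int\psi u^2\Big(\frac{\langle\xi,\nabla\phi\rangle}{\theta}-\operatorname{div}\xi\Big)d\pi&=\int\big(\psi'u^2\langle\xi,\nabla\phi\rangle+2\psi u\langle\xi,\nabla u\rangle\big)d\pi\\&\le\frac1{2\theta}\int\psi u^2\langle\xi,\nabla\phi\rangle\,d\pi+C\mathcal E(u).\end{aligned}$$

Let $S=\Omega\cap\mathcal N\cap\{|\nabla\phi|\le C_0r\}$, with $C_0$ large. For small $\theta$, the function $\langle\xi,\nabla\phi\rangle/(2\theta)-\operatorname{div}\xi$ is at least $1$ on $\Omega\setminus S$ and at least $-C$ on $S$. Hence

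$$\int\psi u^2d\pi\le C\mathcal E(u)+C\int_S\psi u^2d\pi.\tag{8}$$

Each map (7) sends its part of $S$ into the product of a ball of radius $Cr$ and a bounded subset of $\mathbb R^k$. So $S$ is covered by $Cr^{-k}$ geodesic balls $B(x,r)$ with $x\in S$. By (8), it suffices to prove

$$\int_{B(x,r)}\psi u^2d\pi\le Cr\,\mathcal E(u)\qquad(x\in S).\tag{9}$$

*Part 2: An exit path.* Follow the gradient line from $x\in S$. It has finite length, so it converges to a critical point. The only critical value of $\phi$ in $[-9\delta,9\delta]$ is $0$. If the line reaches $\phi=-2\delta$, stop it there.

Otherwise $\phi(x)\ge0$, and the line converges to a component $Z$ of the critical set on which $\phi=0$. Both the line and $Z$ lie in $\{F<a_j+2\delta\}$, hence in $G_j$. So $Z$ is not a pocket.

It follows that $Z$ meets the closure of $\{\phi<0\}$. Indeed, if $\phi\ge0$ near $Z$, then all nearby zeros are critical. They then belong to $Z$, because the critical set has finitely many components, and $Z$ would be a pocket.

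Continue within $Z$, along a sparse path, to a point of that closure. Then take a geodesic of length at most $\theta$ to a point with $\phi<0$. From there, follow the gradient line down to $\phi=-2\delta$.

In both cases we obtain a $C$-sparse path $\gamma$, which we parametrize by arc length $s$. Its length is bounded. For small $\theta$, the ball of radius $r$ about its endpoint misses $\Omega$.

*Part 3: Two estimates along the path.* Put $D(s)=\phi(x)-\phi(\gamma(s))$. Along a gradient line, $|\nabla\phi|^2$ increases by at most $C$ times the decrease of $\phi$, since the Hessian is bounded. The gradient is $O(r)$ at $x$, zero on $Z$, and $O(\theta)$ on the short geodesic. Thus $D\ge-\theta$ and $|\nabla\phi(\gamma)|^2\le C(\theta+D_+)$. By Taylor's formula, for $y\in B(\gamma(s),r)$,

$$\phi(y)\le\phi(x)-D+C\sqrt{\theta(\theta+D_+)}+C\theta\le\phi(x)-\frac{D(s)}2+C\theta.\tag{10}$$

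Next, the Łojasiewicz gradient inequality in the variables $(x,t)$ gives $|\phi|^\omega\le C(|\nabla\phi|+|\partial_t\phi|)$ near $\{\phi=0\}$, for some $\omega<1$. By (2), $|\partial_t\phi|\le C|\nabla\phi|+C|\phi|$, and the last term can be absorbed when $|\phi|$ is small. Together with compactness, this yields $|\phi|\le C|\nabla\phi|$ on $\{|\phi|\le2\delta\}$, uniformly on $I_0$.

Let $a=|\phi(x)|$, and suppose that $a>\theta$. Until $D$ first exceeds $a/2$, the path is a gradient line with $|\phi|\ge a/2$, so $D'\ge ca$. Afterwards $D\ge a/2-\theta$. These two portions contribute at most $C\theta/a$ and $Ce^{-a/(4\theta)}$ to the following integral, so

$$\int e^{-D(s)/(2\theta)}ds\le\frac{C}{1+|\phi(x)|/\theta}.\tag{11}$$

For $a\le\theta$, (11) follows from the bound on the length.

*Part 4: Sliding the ball.* For $z\in T_xM$ with $|z|<r$, let $\gamma_z(s)=\exp_{\gamma(s)}(\Pi_sz)$, where $\Pi_s$ is parallel transport along $\gamma$. For small $r$, we have $|\gamma_z'|\le2$. Moreover, $z\mapsto\gamma_z(s)$ is a diffeomorphism onto $B(\gamma(s),r)$ with Jacobian in $[1/2,2]$.

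Since $u$ vanishes at the end of $\gamma_z$, the Cauchy–Schwarz inequality gives

$$u(\gamma_z(0))^2\le4\int e^{-D/(2\theta)}ds\int|\nabla u(\gamma_z(s))|^2e^{D/(2\theta)}ds.$$

On $B(x,r)$, we have $|\phi-\phi(x)|\le C\theta$. Multiply by $(1+|\phi(x)|/\theta)e^{-\phi(x)/\theta}$, use (10) and (11), and integrate over $z$:

$$\int_{B(x,r)}\psi u^2d\pi\le C\int ds\int_{B(\gamma(s),r)}|\nabla u|^2d\pi.$$

By sparseness, a given point lies in $B(\gamma(s),r)$ for a set of $s$ of measure at most $Cr$. This proves (9), and hence (3). ∎

## C Proof of Proposition 8

We may assume that $R\tau\ge C_2\log(1/\theta)$ for a large constant $C_2$, since otherwise the claim holds on increasing $C$. As $\tau\le T$, this makes $R$ large.

*Part 1: A differential inequality.* Let $u(x,\sigma)$ be the probability of remaining in $\Omega$ until time $s+\tau$, starting from $x$ at time $t=s+\tau-\sigma$. Then $0\le u\le1$ and $\partial_\sigma u=\alpha^{-1}\mathcal L_tu$. For $\sigma>0$, the function $u$ is smooth on $\bar\Omega$, positive in $\Omega$ and zero on $\partial\Omega$.

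For a non-decreasing exponent $p(\sigma)\ge2$, define

$$N(\sigma)=\log\|u\|_{L^p(\pi_t)},\qquad v=\frac{u^{p/2}}{\|u^{p/2}\|_{L^2(\pi_t)}},\qquad E=\mathcal E_t(v),\qquad H=\int v^2\log v^2\,d\pi_t.$$

Differentiation and integration by parts give

$$N'=\frac{p'}{p^2}H-\frac{4(p-1)}{p^2}\frac\theta\alpha E+\frac1p\int\Big(\frac{\partial_t\phi}{\theta}+O(1)\Big)v^2d\pi_t,$$

where the $O(1)$ comes from the changing volume form. Since $V$ is Lipschitz,

$$\Big|\frac1\theta\int\langle V,\nabla\phi\rangle v^2d\pi_t\Big|=\Big|\int\operatorname{div}(v^2V)\,d\pi_t\Big|\le C\int(v^2+|\nabla v|^2)\,d\pi_t.$$

By (2), (3) and $\Lambda\ge1$, the last integral in the formula for $N'$ is at most $C\Lambda E$. Also, $\theta/\alpha=R\Lambda$ and $4(p-1)/p^2\ge2/p$. For large $R$, we obtain

$$N'\le\frac{p'}{p^2}H-\frac{R\Lambda E}{p}.\tag{12}$$

*Part 2: Entropy bounds.* Put $w=ve^{-\phi/(2\theta)}$. Then $\int w^2d\mathrm{vol}=1$ and $\int|\nabla w|^2d\mathrm{vol}\le2E+C\theta^{-2}$. Jensen's inequality and the Sobolev inequality on $M$ give

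$$H=\int\frac\phi\theta v^2d\pi_t+\int w^2\log w^2\,d\mathrm{vol}\le\int\frac\phi\theta v^2d\pi_t+C\log\frac1\theta+C\log(1+E).$$

Using either (3) or the boundedness of $\phi$, we get

$$H\le C_1\Lambda E+C\log(1/\theta),\qquad H\le C/\theta+C\log(1+E).\tag{13}$$

*Part 3: Three stages.* First keep $p=2$. Jensen's inequality and $u\le1$ give

$$\int\frac\phi\theta v^2d\pi_t\le\log\int u^2d\mathrm{vol}-2N\le C-2N.$$

With (3) and (12), this yields $N'\le-cR(1+N_+)$. Since $N(0+)\le C/\theta$, we have $N\le0$ after a time $C\log(1/\theta)/R$. From then on, $N'\le-cR$.

Second, raise $p$ from $2$ to $1/\theta$, with $p'/p=R/C_1$. This takes time at most $C\log(1/\theta)/R$. By (12) and the first bound in (13), $N'\le C\log(1/\theta)\,p'/p^2$. So $N$ increases by at most $C\log(1/\theta)$.

Third, let $p=1/(\theta(1-R\varsigma))$, where $\varsigma\in[0,1/R)$ is the time elapsed in this stage. Then $p'/p^2=\theta R$. Use the second bound in (13), together with $b\log(1+E)-E\le b\log(1+b)$ for $b=C\theta p$. This gives

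$$N'\le CR+CR\theta\log\Big(1+\frac{C}{1-R\varsigma}\Big),$$

whose integral over the stage is bounded. As $p\to\infty$, continuity of $u$ shows that $N$ tends to $\log\sup_xu$.

Choose the length of the first stage so that the three stages last $\tau$ in total. Then $\log\sup_xu(x,\tau)\le C\log(1/\theta)-cR\tau$. ∎

## D Proof of Theorem 9

We may decrease $\epsilon$ so that distinct branches are more than $2\epsilon$ apart on $I$.

*Part 1: Descent through the levels.* Suppose first that $[s,t]$ lies in one interval $I_0$ of Section 4.4. Say that the process is at stage $j$ when $F(X)\le a_j+\delta/2$. It starts at stage $m$, since $a_m=\max F$. We apply Lemma 5, with $O=M$, and Proposition 8 at successive stopping times, discarding their exceptional events.

From stage $j$, Lemma 5(1) keeps the process in $\{F<a_j+\delta\}$ until time $t$. It thus stays in one component of $\{F<a_j+2\delta\}$. If this component is not part of $G_j$, the process stays within $\epsilon$ of the corresponding branch, and we are done.

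Otherwise, either $F\le a_j-\delta$ already, or the process is in $\Omega_j$. In the latter case, it leaves $\Omega_j$ within time $\nu/(2m)$ by Proposition 8, necessarily through $F=a_j-\delta$. Lemma 5(1) then keeps it below $a_j-\delta/2$. By Lemma 5(2) for the band $[a_{j-1}+\delta/2,\,a_j-\delta/2]$, it reaches stage $j-1$ within a further time $\nu/(2m)$.

Since $G_1$ is empty, the descent ends by time $s+\nu$. We discarded at most $4m$ events. As $R\le1/\alpha$, their total probability is bounded by (4).

*Part 2: Patching intervals.* The interiors of finitely many intervals $I_0$ cover $I$. Choose $\nu_0>0$ such that every subinterval of $I$ of length at most $\nu_0$ lies in one of them. Replacing $\nu$ by $\min(\nu,\nu_0/2)$ only changes the constant $c$.

Put $s_i=s+i\nu_0/2$. Apply Part 1 on $[s_i,\min(s_i+\nu_0,t)]$ whenever $s_i+\nu\le t$. The number of applications is bounded. The resulting tracking intervals cover $[s+\nu,t]$, and consecutive ones intersect. By the choice of $\epsilon$, they all follow the same branch. ∎

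## E Proof of Theorem 12 and of the second claim of Theorem 13

*Part 1: The polynomial.* Use angles $(y,z,w)\in\mathbb R^{k-1}\times\mathbb R\times\mathbb R^{d-k}$, in which the metric of the torus is Euclidean. For odd integers $p\ge7$ and $q>2p+4$, let

$$f_0(y,z)=|y|^{2p+4}+|y|^2z^{2p}-z^q.$$

Replace each angle $x_i$ in $f_0$ by $S_q(\sin x_i)$, where $S_q$ is the Taylor polynomial of $\arcsin$ of degree $q$. Add $\sum_i(1-\cos w_i)$, and call the result $f$. It is a polynomial in the coordinates of $\mathbb R^{2d}$, and its Hessian has nullity at most $k$ at every critical point.

The substitution is a local change of coordinates. It changes $f_0$ by $O(|(y,z)|^{q+1})$ and its gradient by $O(|(y,z)|^q)$. Hence $x^*=0$ is an isolated critical point and is not a local minimizer.

Let $O$ be a small open ball about $0$ whose closure contains no other critical point. Define

$$Q=z^2-(p-1)|y|^2,\qquad\Phi=Q^\ell\,\mathbf 1_{\{z>0,\;Q>0\}}.$$

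For $k\ge2$, take $\ell=(p-1)(k-1)/2$ and $b=1+(\ell-2)/(p+1)$. For $k=1$, take $\ell=3$ and $b=1$. In both cases, $\Phi$ is $C^2$. On $\{\Phi=0\}$, near the origin, $f_0\ge c|(y,z)|^q$. So, for $O$ small,

$$f>0\quad\text{on }\big(\bar O\cap\{\Phi=0\}\big)\setminus\{0\}.\tag{14}$$

As $p\to\infty$, we have $b\to(k+1)/2$. Choose $p$, and then $q$, so that $\kappa=4\ell/q$ satisfies

$$\beta(b-\kappa)>1.\tag{15}$$

*Part 2: The entropic barrier.* Let $k\ge2$. Consider a point of $O$ with $z>0$ and $0<Q\le\theta^{4/q}$. Then $|y|\le z$. With $A=|y|^2z^{2p}$,

$$\langle\nabla Q,\nabla A\rangle=4A,\qquad\Delta Q=2-4\ell,\qquad|\nabla Q|^2=4Q+4p(p-1)|y|^2.$$

We have $|y|^{2p+4}\le z^2A$. Distinguishing $Q\le z^2/2$ from $Q>z^2/2$, we also have $z^q\le Cz^2A+CQ^{q/2}$. For small $O$ and $\theta$, it follows that

$$-\langle\nabla Q,\nabla f\rangle\le-4A+C|y|^{2p+4}+Cz^q\le-3A+\theta.$$

Using $z^2\ge Q$, we obtain

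$$\mathcal L\Phi\le-\ell\theta Q^{\ell-1}+\ell Q^{\ell-2}|y|^2\big(C\theta-3Q^{p+1}\big).$$

The last bracket is positive only when $Q\le C\theta^{1/(p+1)}$. Therefore

$$\mathcal L\Phi\le-\theta Q^{\ell-1}+C\theta^b.\tag{16}$$

For $k=1$, direct differentiation gives $\mathcal L\Phi\le C\theta$ in the same region. In all cases, $\mathcal L\Phi\le C\theta^b$ on $O\cap\{\Phi\le\theta^\kappa\}$.

*Part 3: Trapping.* By (14), there is $m_0>0$ such that, for small $\theta$, we have $f>m_0$ on $\partial O\cap\{\Phi\le\theta^\kappa\}$. Let

$$U=O\cap\{z<0,\ f<m_0/2\},$$

and start in $U$, where $\Phi=0$. By optional stopping, the probability that $\Phi$ reaches $\theta^\kappa$ before time $T$ and before the exit from $O$ is at most

$$CT\theta^{b-\kappa}/\alpha\le CT\theta^{b-\kappa-1/\beta}.$$

This tends to zero by (15).

Fix $0<\epsilon\le m_0/4$, and apply Lemma 5 with $F=f$ to the bands $[m_0/2,m_0]$, $[\epsilon,m_0]$ and $[\epsilon,2\epsilon]$. The exceptional probabilities tend to zero, because $\alpha\to0$ and $1/\alpha\le\theta^{-1/\beta}$. Outside these events, $f$ stays below $m_0$, so the process cannot leave $O$. It reaches $f\le\epsilon$ by time $\nu$, and it stays in $\{f<2\epsilon\}$ until time $T$.

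By (14), the set $\bar O\cap\{\Phi\le\theta^\kappa,\ f\le2\epsilon\}$ shrinks to the origin as $\theta,\epsilon\to0$. This proves Theorem 12.

*Part 4: Cooling.* Let $k\ge2$ and $\beta<1$. Put $\theta=\tau^{-\beta}$ and $\Psi=\tau^{\beta\kappa}\Phi$, so that $\Psi\le1$ means $\Phi\le\theta^\kappa$. For large $\tau$, we have $\beta\kappa Q/\tau\le\theta$ on $O$. Hence (16) gives

$$(\partial_\tau+\mathcal L)\Psi\le C\tau^{-\beta(b-\kappa)}\quad\text{on }O\cap\{\Psi\le1\}.$$

The right-hand side is integrable by (15).

Let $\tau_0$ be the start of a late block in (6). By ellipticity, $Y_{\tau_0}\in U$ with positive probability. Given this, the probability that $\Psi$ reaches $1$ before the exit from $O$ tends to zero as $\tau_0\to\infty$.

Apply Lemma 5 as in Part 3 on the consecutive pieces $t\in[1,2]$ of the blocks, with $\nu=1$ and $\epsilon=m_0/4$. Each piece ends with $f<m_0/2$, so the argument can be repeated, and the exceptional probabilities are summable. For $\tau_0$ large, $Y$ therefore stays forever in $O\cap\{\Psi<1,\ f<m_0\}$ with positive probability.

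Finally, for any smaller $\epsilon$, apply Lemma 5 on the full blocks $t\in[1,4]$, with $\nu=1$. By the Borel–Cantelli lemma, almost surely on the event just constructed, $f(Y_\tau)<2\epsilon$ eventually. Since $\Phi(Y_\tau)\to0$ on that event, (14) gives $Y_\tau\to x^*$. ∎
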